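# Sharp Calibration Rates from Multiple Compressive Poisson Measurements at Fixed Flux

Claude

*Autonomous unpublished manuscript*

**Abstract.** An imperfectly known $m\times n$ sensing matrix is to be calibrated from $K$ Poisson measurements of unknown $s$-sparse signals, with about $N$ photons in each. When $N$ is fixed, a positive fraction of the supports is decoded wrongly, and averaging over $K$ need not remove the resulting bias. We remove this bias exactly. Suppose that $m\gtrsim s\log^3 n$ and $N\gtrsim s^2\log n$. For a nonparametric class of signal laws, the squared Frobenius error of our estimator is of order $smn^2/(NK)$ for all large $K$. No estimator does better, even if the signals are revealed to it. If $N$ is below a small multiple of $s^2\log(n/s)$, every blind estimator loses a factor of order $\sqrt{n/s}$. An $O(1/K)$ bound is also proved for general signal laws under an excitation condition. The main tool is a polynomial of small Gaussian norm that vanishes on every sparse subspace except one.

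**Key words.** Poisson compressive sensing, system calibration, dictionary learning, incidental parameters, minimax rates.

## 1. Introduction and Related Work

A photon-counting compressive imager never realizes its designed sensing matrix exactly. Wang et al. [19] proposed to estimate the matrix jointly with the signals from many exposures. We determine how fast the calibration error can decrease when the number of exposures grows and the flux per exposure stays fixed.

Each exposure brings a new unknown signal, so this is an incidental parameter problem in the sense of Neyman and Scott [12]. It is also a local form of noisy overcomplete dictionary learning. Among guarantees for that problem, the closest to ours is due to Schnass [15]. It allows nearly linear sparsity and gives $K^{-1/2}$ convergence up to logarithms, but only down to a limiting precision set by the noise and the coherence. The resolution in [6] is also limited by the noise.

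Arbitrary precision is known under stronger distributional assumptions. Arora, Ge and Moitra [1] use centered independent coefficients with sparsity below $\sqrt m$. Peng [13] obtains minimax rates for Bernoulli–Gaussian coefficients in fixed dimension. Minimax lower bounds under Gaussian noise appear in [10].

For count data, the bounds for sparse factor models in [14] concern the product of the factors. Optimal topic-model estimators such as [2] use anchor words, which requires $n\le m$. To our knowledge, no earlier result attains the known-signal calibration rate for an overcomplete matrix as $K\to\infty$, with a fixed noise level and an unknown amplitude law.

### 1.1. Review of the Earlier Bound

The risk in [19, Theorem 3.6] is $1/K$ times the sum of the relative errors of the signals and of the perturbation. It is bounded there at order $K^{-3/4}$ at best. For the relative errors themselves this is $K^{1/4}$, so consistency does not follow.

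Additional hypotheses are unavoidable. Exchanging two columns is a perturbation of spectral norm at most $2\sqrt2$, whereas [19] allows norms of order $\sqrt n$. The exchange cannot be detected if the signal law is symmetric in those two coordinates. We therefore keep the measurement model and the random design of [19], but assume sparse signals and a smaller perturbation.

### 1.2. Contributions

a) We construct an estimating equation that is exactly unbiased for every sparse signal and has small variance (Theorems 3.1 and 3.2, Proposition 3.3).

b) We bound the calibration error at the known-signal rate, with no error floor (Theorem 3.4). We also treat general signal laws and signal recovery (Theorem 3.5, Corollary 3.6).

c) We show that the rate and the photon budget are optimal up to constants, the latter when $s\le n^{1-\epsilon}$ (Theorem 4.1).

Section 2 states the model. Section 3 presents the estimator and its analysis, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the appendices.

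### 1.3. Notation

For a matrix $B$ with columns $b_j$, the submatrix with columns in $T$ is $B_T$. Its pseudoinverse is $B_T^+$, and $P_T$ is the orthogonal projector onto its range. Vectors indexed by $T$ are padded with zeros when needed, and $\mathbf 1_T$ is the indicator vector of $T$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|B\|_{(q)}=\max_{|T|=q}\|B_T\|$. A matrix has RIP$(q,\delta)$ if the Gram matrix of any $q$ or fewer of its columns is within $\delta$ of the identity in spectral norm. The falling factorial is $(a)_r$.

For a real polynomial $g$ and a standard circular complex Gaussian vector $\zeta$, the Fock norm centered at $\mu$ is defined by
$$\mathcal N_\mu(g)^2=\mathbb E|g(\mu+\zeta)|^2=\sum_\alpha \frac{(\partial^\alpha g(\mu))^2}{\alpha!},\qquad \mathcal N=\mathcal N_0 .$$
Positive constants $c,C$ depend only on the parameter $A$ below.

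## 2. Model and Problem Statement

As in [19], we observe independently
$$y_k\sim\mathrm{Pois}(\Phi^*f_k+u),\qquad \Phi^*=\Phi_0+\Phi_E,\qquad k=1,\dots,K.$$
The dark current $u\ge0$ is known. The design is $\Phi_0=\Psi+m^{-1/2}\mathbf 1_{m\times n}$, where $\Psi$ has independent, equiprobable entries $\pm m^{-1/2}$. Every signal is nonnegative with known intensity $\|f_k\|_1=I$. Hence
$$\Phi^*f_k+u=B^*f_k+u',\qquad B^*=\Psi+\Phi_E,\qquad u'=u+Im^{-1/2}\mathbf 1 ,$$
and estimating $\Phi^*$ is the same as estimating $B^*$.

Fix $A\ge1$ and put
$$\tau=\frac I{As},\quad H=\frac{AI}{\sqrt s},\quad \sigma^2=\frac{3I}{\sqrt m}+\|u\|_\infty,\quad R=\frac{I^2}{s^2\sigma^2},\quad q=1001s,\quad L=\lceil160\log 2n\rceil .$$
We make the following assumptions.

A1) The signals are i.i.d. from an unknown law. Each has at most $s$ nonzero entries and satisfies $\|f\|\le H$.

A2) For a known $\eta\le c/\max(\sqrt s,\log n)$, the matrix $B^*$ lies in the convex set
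$$\mathcal M=\{B:\ -1\le\sqrt m\,B_{ij}\le2,\ \ \|B-\Psi\|_{(q)}\le\eta\}.$$

A3) $Cs\log^3n\le m\le n$.

The norm in A2 is that of Herman and Strohmer [7], and the perturbation may depend on $\Psi$. The entrywise constraint says that $0\le\Phi^*_{ij}\le3/\sqrt m$, so all Poisson rates are at most $\sigma^2$.

The nominal photon count is $N=I\sqrt m$. If $\|u\|_\infty\le I/\sqrt m$, the signal-to-noise ratio $R$ is of order $N/s^2$.

A signal is *strong* if it has $s$ entries of size at least $\tau$. A law satisfying A1 is *balanced* if its signals are strong, the support $S$ is uniform among sets of size $s$, and $\mathbb E[f\mid S]=(I/s)\mathbf 1_S$. Subject to this, each support may have its own unknown amplitude law.

## 3. Collaborative Reconstruction via Unbiased Estimating Equations

### 3.1. The Estimator

Let $B\in\mathcal M$ be the current estimate and $y$ a new measurement. Assign each photon at random to one of four batches. Given $f$, the batch counts $y^{(1)},\dots,y^{(4)}$ are independent Poisson vectors, and $z^{(i)}=4y^{(i)}-u'$ has mean $B^*f$.

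1. **Pilot.** Let $T$ minimize $\|P_T^\perp z^{(1)}\|$ over $|T|=s$, and put $a=B_T^+z^{(1)}$. Accept the pilot if $\min_{j\in T}a_j\ge\tau/2$ and $\|a\|\le2H$.

2. **Weight.** If the pilot is rejected, put $h=0$. Otherwise let $\varsigma=\tau/(4000\sqrt L)$, and let $g$ be the polynomial of Theorem 3.2 below for $(B,T,a/\varsigma)$. Expand $g((4\theta-u')/\varsigma)=\sum_\alpha c_\alpha\theta^\alpha$ and put
$$h=\sum_\alpha c_\alpha\prod_i\big(y^{(2)}_i\big)_{\alpha_i}.$$
This is an unbiased estimate of $g(B^*f/\varsigma)$.

3. **Residual.** Let $Q_T$ project onto the orthogonal complement of $\{B_Tx:\sum_jx_j=0\}$. Put $r=Q_T\big(z^{(3)}-(I/s)B\mathbf 1_T\big)$.

4. **Amplitudes.** Put $\tilde f=B_T^+z^{(4)}$.

The update direction is one of
$$\xi=\frac{2s}{I}\,\mathcal J_B^{-1}\big(h\,r\,\mathbf 1_T^\top\big),\tag{3.1}$$
$$\xi=\frac{16}{\lambda}\,h\,r\,\tilde f^\top .\tag{3.2}$$
Here $\mathcal J_B(\Delta)=\mathbb E_S[Q_S\Delta\mathbf 1_S\mathbf 1_S^\top]$, with $S$ uniform. This operator is known, and it is invertible by Lemma D.2. The number $\lambda$ is specified in Theorem 3.5.

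Start from $B_0=\Psi$. Compute $\xi_k$ from $B_{k-1}$ and $y_k$, and let $B_k$ be the Frobenius projection of $B_{k-1}+\gamma_k\xi_k$ onto $\mathcal M$. With $K_0=\lfloor K/2\rfloor$ and a parameter $M\ge1$, the steps are
$$\gamma_k=\frac1M\quad(k\le K_0),\qquad \gamma_k=\frac2{2M+k-K_0-1}\quad(k>K_0).$$
The output is $\hat\Phi=B_K+m^{-1/2}\mathbf 1_{m\times n}$.

### 3.2. Performance Analysis

#### 3.2.1. The Sensing Matrix

The matrix $\Psi$ has RIP$(q,\delta)$ with probability at least $1-2e^{-c\delta^2m}$ when $m\ge C\delta^{-2}q\log(en/q)$ [3, Theorem 9.2]. Take $\delta=1/(90L)$. By A2 and A3, with probability at least $1-2e^{-cm/\log^2n}$,
$$\text{every }B\in\mathcal M\text{ has RIP}\big(q,1/(30L)\big).\tag{3.3}$$
For all upper bounds we fix a design satisfying (3.3).

#### 3.2.2. Polynomial Inequalities

The first result solves an overdetermined system of differential equations. The number of directions may far exceed the dimension, and the bound does not depend on either.

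**Theorem 3.1.** *Let $v_i$ be at most $n$ real unit vectors with RIP$(1000s,1/(10L))$, and let $\partial_i$ be the derivative along $v_i$. Let $L_i\in\{L,2L\}$ and $2L\le D\le2Ls$. Suppose that homogeneous polynomials $\varphi_i$ of degrees $D-L_i$ satisfy*
$$\partial_j^{L_j}\varphi_i=\partial_i^{L_i}\varphi_j\quad\text{for all }i,j.\tag{3.4}$$
*Then there is a homogeneous polynomial $G$ of degree $D$ with*
$$\partial_i^{L_i}G=\varphi_i\ \text{ for all }i,\qquad \mathcal N(G)^2\le2\sum_i\frac{\mathcal N(\varphi_i)^2}{L_i!}.$$

*Proof.* See Appendix A. ∎

**Theorem 3.2.** *Let $B$ have RIP$(q,1/(30L))$, let $|T|=s$, and let $a_j\ge2000\sqrt L$ for $j\in T$. There is a polynomial $g$ on $\mathbb R^m$, of degree at most $2Ls$, with the following properties.*

*(i) $g(Bf)=0$ whenever $f$ has at most $s$ nonzero entries and $\operatorname{supp}f\ne T$.*

*(ii) For every $\mu\in\mathbb R^m$, with $d=a-B_T^+\mu$,*
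$$\mathcal N_\mu(g-1)\le e^{\|P_T^\perp\mu\|^2/2}\Big(\prod_{j\in T}\big(1+e^{d_j^2-3L}\big)-1\Big).$$

*Proof.* See Appendix B. ∎

Several earlier ideas lie behind these results. Vanishing polynomials describe unions of subspaces in generalized PCA [18], and they are estimated through debiased moments in [5]. Unbiased estimation under a sparsity constraint is studied for the identity design in [9]. Our proof of Theorem 3.1 uses Fock-space duality [11] and follows the pattern of Hörmander's $L^2$ method, in which an a priori estimate for the adjoint gives solvability. The new point is the norm bound under restricted isometry, which controls the variance of the weight $h$.

#### 3.2.3. Application to a Single Measurement

**Proposition 3.3.** *Assume A1–A3 and $R\ge C\log n$. Fix $f$ and $B\in\mathcal M$, and let $\Delta=B^*-B$. There is an event $\mathcal G$, determined by $z^{(1)}$, on which $T=\operatorname{supp}f$, such that:*

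*(a) $\mathbb E[(h-1)^2\mid z^{(1)}]\le e^{-2L}$ on $\mathcal G$;*

*(b) $\mathbb P(\mathcal G)\ge1-e^{-cR}$ if $f$ is strong;*

*(c) $\mathbb E[h^21_{\mathcal G^c}]\le e^{-cR}$;*

*(d) $\mathbb E\big[1_{\mathcal G^c}\|\mathbb E[hr\mid z^{(1)}]\|\big]\le e^{-cR}\|\Delta f\|$.*

*Proof.* See Appendix C. ∎

The factor $\|\Delta f\|$ in (d) removes the error floor. Wrong supports still occur, but their mean contribution vanishes with the calibration error.

#### 3.2.4. Performance Bounds

**Theorem 3.4.** *Assume A1–A3 and $R\ge C\log n$. Use (3.1) with $M=Cns^2$. For every balanced law, every $B^*\in\mathcal M$ and every $K\ge1$,*
$$\mathbb E\|\hat\Phi-\Phi^*\|_F^2\le C\,\frac{mn^2}{sRK}+2n\eta^2e^{-cK/(ns^2)}.\tag{3.5}$$

*Proof.* See Appendix D. ∎

The flux condition does not involve $K$. The first term dominates once $K\ge Cns^2\log(sR)$.

The next result allows nonuniform supports, arbitrary means, weak entries and varying sparsity. Let $Q_S^0$ be the projector $Q_S$ formed from $\Psi$.

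**Theorem 3.5.** *Assume A1–A3. Suppose that, for some $\lambda>0$ and all $\Delta\in\mathbb R^{m\times n}$,*
$$\mathbb E\big[1_{\{f\text{ strong}\}}\|Q^0_{\operatorname{supp}f}\,\Delta f\|^2\big]\ge\lambda\|\Delta\|_F^2 .\tag{3.6}$$
*Let $\eta^2\le c\lambda/\|\mathbb Eff^\top\|$ and $R\ge C\log(nH^2/\lambda)$. Use (3.2) with $M=CH^4/\lambda^2$. Then, for every $K\ge1$,*
$$\mathbb E\|\hat\Phi-\Phi^*\|_F^2\le C\,\frac{m\sigma^2H^2}{\lambda^2K}+2n\eta^2e^{-c\lambda^2K/H^4}.$$

*Proof.* See Appendix D. ∎

Condition (3.6) says that no perturbation can be absorbed, to first order, by changing the amplitudes of the strong signals. By Jensen's inequality and Lemma D.2, it holds with $\lambda=cI^2/(s^2n)$ for any equal mixture of a balanced law with another law satisfying A1.

To recover the signals, take $K\ge2$, split the measurements into two halves, and calibrate on each half. For measurement $k$, compute the pilot $a$ using the estimate $\hat\Phi'$ from the other half. Let $\hat f_k$ be the projection of $a$ onto the ball of radius $H$.

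**Corollary 3.6.** *Under the hypotheses of either theorem,*
$$\mathbb E\|\hat f_k-f_k\|^2\le C\big(s\sigma^2\log n+\|\mathbb Eff^\top\|\;\mathbb E\|\hat\Phi'-\Phi^*\|_F^2\big).$$
*The factor $\log n$ can be omitted if all signals are strong. In the setting of Theorem 3.4, the error is at most $Cs\sigma^2$ once $K\ge C(mn+ns^2\log R)$.*

*Proof.* See Appendix D. ∎

The order $s\sigma^2$ is the usual least-squares bound when the matrix and the support are both known. For a fixed $\Phi_E\neq0$ and a balanced law, the risk used in [19] is therefore $O(K^{-1}R^{-1/2})$ in its signal part and $O(K^{-3/2})$ in its calibration part, in place of $O(K^{-3/4})$.

## 4. Lower Bounds on the Error and the Flux

**Theorem 4.1.** *Let $s\le n/2$, $q\le n$, $0<\eta\le1$, and $u=u_0\mathbf 1$ with $u_0\ge I/\sqrt m$. Let $f=(I/s)\mathbf 1_S$ with $S$ uniform. For every design $\Psi$ and every estimator,*
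$$\sup_{B^*\in\mathcal M}\mathbb E\|\hat\Phi-\Phi^*\|_F^2\ge c\min\Big\{\Gamma\,\frac{mn^2}{sRK},\ \frac{n\eta^2}s\Big\}.$$
*This holds with $\Gamma=1$ even if the estimator is given $f_1,\dots,f_K$. If it sees only the counts, it also holds with $\Gamma=(n/s)e^{-72R}$.*

*Proof.* See Appendix E. ∎

The law in this theorem is balanced. Take $u_0=I/\sqrt m$, so that $R=N/(4s^2)$. Under A2, A3 and (3.3), the minimax risk over $\mathcal M$ and all balanced laws behaves as follows.

- If $N\ge Cs^2\log n$, it is of order
$$\frac{smn^2}{NK}\qquad\text{for all }K\ge C\max\Big\{ns^2\log(sR),\ \frac{mn}{R\eta^2}\Big\}.$$
Revealing the signals improves it by at most a constant factor.
- If $N\le\frac1{36}s^2\log(n/s)$, it is at least $c\sqrt{n/s}\cdot smn^2/(NK)$ for all large $K$.

## 5. Conclusion

For $s\le n^{1-\epsilon}$, order $s^2\log n$ photons per exposure are necessary and sufficient for blind calibration at the rate $smn^2/(NK)$ over balanced laws. This budget does not grow with the number of exposures.

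The results are statistical: the support search and the construction of $g$ are not polynomial-time procedures. We do not claim that the radius in A2, the power of the logarithm in A3, or the constant in Theorem 3.5 is optimal.

## Appendix A. Proof of Theorem 3.1

Let $\langle\cdot,\cdot\rangle$ be the inner product of $\mathcal N$. Monomials in orthonormal coordinates are orthogonal, with $\mathcal N(z^\alpha)^2=\alpha!$. Put $z_i=v_i^\top z$, $\zeta_i=v_i^\top\zeta$, $\rho_{ij}=v_i^\top v_j$ and $\delta=1/(10L)$.

Multiplication by $z_i$ is adjoint to $\partial_i$, and $z_j\partial_i=\partial_iz_j-\rho_{ij}$. By induction,
$$z_j^{a}\partial_i^{b}=\sum_{r\ge0}\frac{(-\rho_{ij})^r}{r!}(a)_r(b)_r\,\partial_i^{b-r}z_j^{a-r}.$$

Let $\mathcal Z$ be the space of tuples of the stated degrees that satisfy (3.4). For $\varphi\in\mathcal Z$ set $X_i^r=(L_i)_r\,z_i^{L_i-r}\varphi_i$, with $X_i^r=0$ for $r>L_i$. By (3.4),
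$$0\le\langle\partial_j^{L_j}\varphi_i,\partial_i^{L_i}\varphi_j\rangle=\sum_{r\ge0}\frac{(-\rho_{ij})^r}{r!}\langle X_i^r,X_j^r\rangle.\tag{A.1}$$
Expanding in orthonormal coordinates that include $z_i$ gives
$$\mathcal N(X_i^r)^2\le(2L)^r\mathcal N(X_i^0)^2,\qquad \mathcal N(X_i^0)^2\ge L_i!\,\mathcal N(\varphi_i)^2.\tag{A.2}$$

**Step 1: the cross terms.** We claim that for $r\ge1$,
$$\Big|\sum_{i\ne j}\rho_{ij}^r\langle X_i^r,X_j^r\rangle\Big|\le(2\delta)^r\sum_i\mathcal N(X_i^r)^2.\tag{A.3}$$
For $r\ge L/2$ this follows from $|\rho_{ij}|\le\delta$ and $n\le2^r$.

Let $r<L/2$ and write $X_i=X_i^r(\zeta)$. Call $i$ *active* if $|\zeta_i|^2\ge L/20$. The polynomial $X_i^r$ contains only powers $z_i^b$ with $b\ge L/2$. These remain orthogonal on the event that $i$ is inactive, and
$$\frac1{b!}\int_0^{L/20}t^be^{-t}\,dt\le\Big(\frac{eL}{20(b+1)}\Big)^{b+1}\le e^{-L/2}.$$
Hence $\mathbb E[|X_i|^2;\ i\text{ inactive}]\le e^{-L/2}\,\mathbb E|X_i|^2$.

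Put $p=1000s$, and let $\Omega$ be the event that at most $p$ indices are active. For any $p$ indices, $\sum|\zeta_i|^2$ is at most twice a Gamma$(p)$ variable. A Chernoff bound and a union bound give
$$\mathbb P(\Omega^c)\le(2n)^pe^{-pL/80}\le e^{-pL/160}.$$
Gaussian hypercontractivity gives $(\mathbb E|X|^4)^{1/2}\le3^D\,\mathbb E|X|^2$ for polynomials of degree at most $D$ [8, Chapter 5]. Therefore
$$\mathbb E[|X_i|^2;\Omega^c]\le3^{2Ls}e^{-pL/320}\,\mathbb E|X_i|^2\le e^{-L/2}\,\mathbb E|X_i|^2 .$$

Let $Y_i$ equal $X_i$ when $\Omega$ holds and $i$ is active, and zero otherwise. The two estimates give $\|X_i-Y_i\|_{L^2}\le\|X_i\|_{L^2}/(2n)$. Replacing $X$ by $Y$ thus changes the left side of (A.3) by at most $\delta^r\sum_i\mathbb E|X_i|^2$.

The vector $(Y_i)$ always has at most $p$ nonzero entries. On any $p$ indices, the matrix $(\rho_{ij}^r1_{i\ne j})$ has norm at most $\delta^r$, since the spectral norm is submultiplicative under entrywise products. So the sum with $Y$ in place of $X$ is also at most $\delta^r\sum_i\mathbb E|X_i|^2$ in modulus. This proves (A.3).

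**Step 2: the a priori estimate.** Sum (A.1) over $i\ne j$ and apply (A.2) and (A.3):
$$\mathcal N\Big(\sum_iz_i^{L_i}\varphi_i\Big)^2\ge\big(2-e^{4L\delta}\big)\sum_i\mathcal N(X_i^0)^2\ge\frac12\sum_iL_i!\,\mathcal N(\varphi_i)^2.\tag{A.4}$$

**Step 3: duality.** The map $G\mapsto(\partial_i^{L_i}G)_i$ sends homogeneous polynomials of degree $D$ into $\mathcal Z$. Its adjoint is $\psi\mapsto\sum_iz_i^{L_i}\psi_i$, which is injective on $\mathcal Z$ by (A.4). The map is therefore onto.

The solution of least norm has the form $G=\sum_iz_i^{L_i}\psi_i$ with $\psi\in\mathcal Z$. By Cauchy–Schwarz and (A.4) applied to $\psi$,
$$\mathcal N(G)^2=\sum_i\langle\varphi_i,\psi_i\rangle\le\Big(\sum_i\frac{\mathcal N(\varphi_i)^2}{L_i!}\Big)^{1/2}\sqrt2\,\mathcal N(G).\qquad∎$$

## Appendix B. Proof of Theorem 3.2

Use the coordinates $x=B_T^+z$ and $w=P_T^\perp z$. Now let $\partial_i$ be the derivative along $b_i$. For $j\in T$ it equals $\partial/\partial x_j$.

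**Step 1: a recursive family.** For each $U\subseteq T$ we construct a homogeneous polynomial $G_U$ of degree $2L|U|$, depending only on $(x_U,w)$. We require $G_\emptyset=1$ and
$$\partial_j^{2L}G_U=G_{U\setminus j}\ \ (j\in U),\qquad \partial_i^LG_U=0\ \ (i\notin T),\qquad \mathcal N(G_U)^2\le\Big(\frac{4s}{(2L)!}\Big)^{|U|}.\tag{B.1}$$

Polynomials in $(x_U,w)$ are exactly the polynomials on the orthogonal complement of the range of $B_{T\setminus U}$. Project the columns $b_i$, $i\in U\cup T^c$, onto this space. A Gram matrix of at most $1000s$ projected columns is a Schur complement of a Gram matrix of at most $q$ original columns. Its eigenvalues therefore lie in $1\pm1/(30L)$. After normalization, the projected columns satisfy the hypothesis of Theorem 3.1.

By induction on $|U|$, the right sides in (B.1) satisfy (3.4). Normalizing the directions multiplies their squared norms by at most $(1-1/(30L))^{-2L}\le2$. Theorem 3.1 gives a solution with
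$$\mathcal N(G_U)^2\le\frac4{(2L)!}\sum_{j\in U}\mathcal N(G_{U\setminus j})^2 ,$$
which completes the induction.

**Step 2: definition of $g$.** For $\alpha\in\{0,\dots,2L\}^T$ put $g_\alpha=\partial^{2L\mathbf 1_T-\alpha}G_T$. This polynomial is homogeneous of degree $|\alpha|$, and $g_{2L\mathbf 1_U}=G_U$. Since $G_{T\setminus j}$ does not depend on $x_j$,
$$\partial_j^{\alpha_j+1}g_\alpha=0\ \ (j\in T),\qquad\partial_i^Lg_\alpha=0\ \ (i\notin T).\tag{B.2}$$
Let $p_\beta(w)$ be the restriction of $g_\beta$ to $x=0$. Taylor's formula gives
$$g_\alpha=\sum_{\beta\le\alpha}\frac{x^{\alpha-\beta}}{(\alpha-\beta)!}\,p_\beta(w).\tag{B.3}$$
Define a linear map by $\mathcal L(x^\alpha/\alpha!)=g_\alpha$. Then $\mathcal L1=1$ and $\mathcal L\phi=\sum_\beta\partial^\beta\phi(x)\,p_\beta(w)$. Set
$$\kappa(t)=\sum_{l<L}\binom{2L}{l}t^l(1-t)^{2L-l},\qquad\kappa_j(x_j)=\kappa(x_j/a_j),\qquad g=\mathcal L\prod_{j\in T}(1-\kappa_j).$$

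**Step 3: proof of (i).** The polynomial $1-\kappa$ is divisible by $t^L$. Hence $g$ is a linear combination of those $g_\alpha$ that have every $\alpha_j\ge L$.

Let $S\ne T$ with $|S|\le s$. Then $T\setminus S$ is nonempty and $|S\setminus T|\le|T\setminus S|$. By (B.2), each monomial of $f_S\mapsto g_\alpha(B_Sf_S)$ has degree at most
$$\sum_{j\in S\cap T}\alpha_j+(L-1)|S\setminus T|<|\alpha| .$$
This polynomial is homogeneous of degree $|\alpha|$, so it is zero. (Related degree counts describe the equations of secant varieties [16].)

**Step 4: proof of (ii).** We use two facts.

First, for a polynomial $\phi$, the quantity $\mathbb E|\phi(\mu+\zeta)|^2$ increases with the covariance of a circular Gaussian $\zeta$. This follows from the mean value property and Jensen's inequality.

Second, if $p$ is homogeneous of degree $l$, its Taylor terms are orthogonal, so
$$\mathcal N_w(p)^2\le\mathcal N(p)^2\sum_b\binom lb\frac{\|w\|^{2b}}{b!}\le2^le^{\|w\|^2}\mathcal N(p)^2.\tag{B.4}$$

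For standard $\zeta$, the vector $B_T^+\zeta$ is independent of $P_T^\perp\zeta$, and its covariance has eigenvalues in $[1/2,2]$. Let $\beta\le2L\mathbf 1_U$ and $\gamma=2L\mathbf 1_U-\beta$. The first fact and (B.3) give
$$\mathcal N(G_U)^2\ge2^{-|\gamma|}\,\mathcal N(p_\beta)^2/\gamma! .$$
From now on, $(x,w)$ denotes the coordinates of $\mu$. Using (B.1), (B.4) and $\beta!\gamma!\le((2L)!)^{|U|}$, we obtain
$$\mathcal N_w(p_\beta)^2\le e^{\|w\|^2}\,(4s\,4^L)^{|U|}/\beta! .$$

Let $\zeta_{(t)}$ be a scalar circular Gaussian of variance $t$. Then
$$\sum_b\frac{\mathbb E|\kappa_j^{(b)}(x_j+\zeta_{(2)})|^2}{b!}=\mathbb E|\kappa_j(x_j+\zeta_{(3)})|^2=:\nu_j^2 .$$
Apply the triangle inequality over $\beta$, then the first fact, then Cauchy–Schwarz over each $\beta_j\in\{0,\dots,2L\}$. Since $4s(2L+1)\le4^L$,
$$\mathcal N_\mu\Big(\mathcal L\prod_{j\in U}\kappa_j\Big)\le e^{\|w\|^2/2}\prod_{j\in U}4^L\nu_j.\tag{B.5}$$

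It remains to bound $\nu_j$. For complex $t$ we have $|\kappa(t)|\le8^L(|1-t|^L+|1-t|^{2L})$. For $y\ge0$ and $l\le2L$ we have $y^l\le(9L)^{l/2}e^{y^2/24}$. As $a_j\ge2000\sqrt L$, these give
$$|\kappa_j(x_j+\zeta)|\le2\,(24/2000)^L\,e^{(d_j^2+|\zeta|^2)/12}.$$
Since $\mathbb Ee^{|\zeta_{(3)}|^2/6}=2$,
$$4^L\nu_j\le3\,(0.048)^Le^{d_j^2/12}\le e^{d_j^2-3L}.$$
Summing (B.5) over nonempty $U$ proves (ii). ∎

## Appendix C. Proof of Proposition 3.3

**Two Poisson estimates.** Put $\varepsilon=z^{(1)}-B^*f$. A unit vector $v$ in the span of $2s$ columns of $B$ has $\|v\|_\infty\le4\sqrt{s/m}$. For $0\le t\le H$ this gives $t\|v\|_\infty\le2A\sigma^2$. Bernstein's inequality then yields
$$\mathbb P(v^\top\varepsilon\ge t)\le e^{-ct^2/\sigma^2},\qquad0\le t\le H.\tag{C.1}$$

Next, the falling-factorial estimate of a polynomial $\phi(\theta)$ from a $\mathrm{Pois}(\theta)$ vector has second moment $\sum_\alpha\theta^\alpha(\partial^\alpha\phi(\theta))^2/\alpha!$. This is Parseval's identity for the Charlier polynomials. The condition $R\ge C\log n$ implies $4\sigma^2\le\varsigma^2$. So, for an accepted pilot,
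$$\mathbb E[(h-b)^2\mid z^{(1)}]\le\mathcal N_{B^*f/\varsigma}(g-b)^2,\qquad b\in\{0,1\}.\tag{C.2}$$

For the rest of the proof, measure $f$, $z^{(i)}$, $a$, $r$, $I$, $\tau$, $H$ and $\sigma$ in units of $\varsigma$. Then
$$\tau=4000\sqrt L,\qquad\sqrt{sL}\le H\le C\sqrt{sL},\qquad L/\sigma^2\ge cR,\qquad\|\Delta f\|\le2\eta H\le\sqrt L/12 .$$
By increasing $C$ in $R\ge C\log n$, we can make $\sigma$ smaller than any given constant.

**The good event.** Let $S\supseteq\operatorname{supp}f$ have size $s$. Define
$$x=B_T^+Bf,\quad w=P_T^\perp Bf,\quad d=a-x,\quad V=\{j\in T:|d_j|>\sqrt L/2\},\quad X=\|w\|^2+\|d_V\|^2 .$$
Let $\mathcal G$ be the event that the pilot is accepted and $X=0$.

Since $w=B(f-x)$, we have $\|f-x\|\le2\|w\|$. On $\mathcal G$, therefore, $f=x$ and every $x_j$ is positive, so $T=\operatorname{supp}f$. If $f$ is strong and $X=0$, the pilot is automatically accepted.

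For an accepted pilot, apply Theorem 3.2(ii) at any $\mu$ with $\|\mu-Bf\|\le\sqrt L/4$. Passing from $Bf$ to $\mu$ changes $d$ by at most $\sqrt L/2$. Coordinates outside $V$ thus stay at most $\sqrt L$ in modulus, and those in $V$ at most double. Consequently
$$\mathcal N_\mu(g)\le W:=2e^{4X+L/16},\qquad\text{and}\qquad\mathcal N_\mu(g-1)\le e^{-L}\ \text{ on }\mathcal G.\tag{C.3}$$
Together with (C.2), this proves (a).

**The tail of $X$.** Suppose that $X>0$, and that the pilot is accepted or $f$ is strong. We claim that
$$\max\{1,\ |T\setminus S|,\ |V|\}\le4X/L.\tag{C.4}$$
The bound on $|V|$ is immediate. If the pilot is accepted, each $j\in T\setminus\operatorname{supp}f$ lies in $V$ or has $|x_j|\ge\sqrt L$. This gives $|T\setminus\operatorname{supp}f|\le4X/L$. If $f$ is strong, the same bound follows from $\tau^2|S\setminus T|\le\|f-x\|^2$. Finally, either $T\setminus\operatorname{supp}f$ is nonempty, or $w=0$ and $V$ is nonempty. This proves (C.4).

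Let $E_1$ be the span of the rows of $B_T^+$ indexed by $V$. Let $E_2$ and $E_3$ be the ranges of $P_{S\cup T}-P_S$ and $P_{S\cup T}-P_T$. Put $\varepsilon'=\varepsilon+\Delta f$.

Since $d=B_T^+\varepsilon'$, we have $\|d_V\|^2\le2\|P_{E_1}\varepsilon'\|^2$. The optimality of $T$ gives $\|w+P_{E_3}\varepsilon'\|\le\|P_{E_2}\varepsilon'\|$. Hence $X\le6\max_i\|P_{E_i}\varepsilon'\|^2$. By (C.4), $\|\Delta f\|\le\sqrt X/6$, and so
$$\max_i\|P_{E_i}\varepsilon\|\ge\sqrt X/5 .$$

Let $t$ be the largest number of the form $2^lL/4$, $l\ge0$, that does not exceed $\min(X,H^2)$. By (C.4) and $s\le H^2/L$, the numbers $|T\setminus S|$, $|V|$ and $\dim E_i$ are all at most $8t/L$.

For a fixed value of $t$, take $1/2$-nets of the unit spheres of all such subspaces. Together they have at most
$$3\,(n+1)^{24t/L}\,5^{8t/L}\le e^t$$
points, and one of them must satisfy $v^\top\varepsilon\ge\sqrt t/10$. By (C.1), this value of $t$ occurs with probability at most $e^{t-ct/\sigma^2}$. Summing over $t$ proves (b).

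For an accepted pilot, $X\le CH^2$, so $X\le Ct$ and $W^2\le e^{Ct}$. The same sum gives
$$\mathbb E[W^2;\ \text{accepted},\ X>0]\le e^{-cL/\sigma^2}\le e^{-cR}.\tag{C.5}$$
With (C.2) and (C.3), this proves (c).

**The mean on the bad event.** For an accepted pilot, independence of the batches gives
$$\mathbb E[hr\mid z^{(1)}]=g(B^*f)\,\bar r,\qquad\bar r=Q_T\big(B^*f-(I/s)B\mathbf 1_T\big),\qquad\|\bar r\|\le4H.$$
If $T=\operatorname{supp}f$, then $\bar r=Q_T\Delta f$ and $|g(B^*f)|\le W$.

Otherwise $g(Bf)=0$ by Theorem 3.2(i). On the segment from $Bf$ to $B^*f$ we have $\|\nabla g(\mu)\|\le\mathcal N_\mu(g)\le W$. Hence $|g(B^*f)|\le W\|\Delta f\|$.

In both cases the conditional mean has norm at most $C\sqrt{sL}\,W\|\Delta f\|$. Now (C.5) and $R\ge C\log n$ give (d). ∎

## Appendix D. Proofs of the Performance Bounds

The step schedule and the first lemma follow a standard argument for stochastic gradient methods; see [17].

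**Lemma D.1.** *Suppose that for every $B\in\mathcal M$, with $\Delta=B^*-B$,*
$$\langle\Delta,\mathbb E\xi\rangle\ge\|\Delta\|_F^2,\qquad\mathbb E\|\xi\|_F^2\le v+M\|\Delta\|_F^2 .$$
*Then $\mathbb E\|B_K-B^*\|_F^2\le8v/K+2n\eta^2e^{-K/(2M)}$.*

*Proof.* Let $\epsilon_k=\mathbb E\|B_k-B^*\|_F^2$, so that $\epsilon_0\le n\eta^2$. Projection onto $\mathcal M$ is nonexpansive and $\gamma_k\le1/M$. Hence
$$\epsilon_k\le(1-\gamma_k)\epsilon_{k-1}+\gamma_k^2v .$$
In particular, $\epsilon_{K_0}\le\epsilon_0e^{-K_0/M}+v/M$.

For $k>K_0$ and $t=2/\gamma_k$, the recursion gives $t^2\epsilon_k\le(t-1)^2\epsilon_{k-1}+4v$. Summing, with $K_1=K-K_0$,
$$(2M+K_1-1)^2\epsilon_K\le(2M-1)^2\epsilon_{K_0}+4vK_1 .$$
Thus $\epsilon_K\le\epsilon_0e^{-K_0/M}+4v/(M+K_1)$, which implies the claim. ∎

**Lemma D.2.** *Let $B\in\mathcal M$. Let $\Pi$ project $\mathbb R^{m\times n}$ orthogonally onto the $n$-dimensional space $\{B\operatorname{diag}(\theta):\theta\in\mathbb R^n\}$. Then*
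$$\mathcal J_B\succeq\frac cn\,(s\Pi^\perp+\Pi).$$
*Consequently $\|\mathcal J_B^{-1}\|\le Cn$ and $\operatorname{tr}\mathcal J_B^{-1}\le Cmn^2/s$. Also $\|\mathcal J_B^{-1}(y\mathbf 1_S^\top)\|_F\le Cn\|y\|$ for all $y\in\mathbb R^m$ and $|S|=s$.*

*Proof.* Write $\Delta=B\operatorname{diag}(\theta)+D$, where column $j$ of $D$ is orthogonal to $b_j$. Put $J=\langle\Delta,\mathcal J_B\Delta\rangle=\mathbb E\|Q_S\Delta\mathbf 1_S\|^2$. For any matrix $D$ with $n$ columns,
$$\mathbb E\|D\mathbf 1_S\|^2=\frac{s(n-s)}{n(n-1)}\|D\|_F^2+\frac{s(s-1)}{n(n-1)}\|D\mathbf 1\|^2.\tag{D.1}$$
This increases with $s$ for $s\le n/2$.

Splitting the columns into blocks of size $q$ shows that $\|B\|^2\le4n/q$. If $S'$ is uniform of size $s-1$, then
$$\mathbb E\|P_SD\mathbf 1_S\|^2\le2\,\mathbb E\sum_{i\in S}(b_i^\top D\mathbf 1_{S\setminus i})^2\le\frac{2s\|B\|^2}{n-s+1}\,\mathbb E\|D\mathbf 1_{S'}\|^2\le\frac12\mathbb E\|D\mathbf 1_S\|^2 .$$
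It follows that
$$J\ge\mathbb E\|P_S^\perp D\mathbf 1_S\|^2\ge\frac12\mathbb E\|D\mathbf 1_S\|^2\ge\frac s{4n}\|D\|_F^2 .$$

The vector $p=(B_S^+)^\top\mathbf 1$ satisfies $Q_Sp=p$ and $\|p\|^2\le2s$. Moreover,
$$\theta^\top\mathbf 1_S=p^\top Q_S\Delta\mathbf 1_S-p^\top D\mathbf 1_S .$$
Applying (D.1) to $\theta^\top$ gives $\frac s{2n}\|\theta\|^2\le\mathbb E(\theta^\top\mathbf 1_S)^2\le12sJ$. This proves the operator inequality, and with it the norm and trace bounds.

For $Y=y\mathbf 1_S^\top$ we have $\|Y\|_F^2=s\|y\|^2$ and $\|\Pi Y\|_F^2\le4\|y\|^2$. Therefore $\|\mathcal J_B^{-1}Y\|_F^2\le Cn\langle Y,\mathcal J_B^{-1}Y\rangle\le Cn^2\|y\|^2$. ∎

In the next two proofs, put $\omega(f)=\mathbb E[h1_{\mathcal G}\mid f]$. By Proposition 3.3, $0\le\omega\le2$, and $|\omega-1|\le e^{-L}+e^{-cR}$ for strong $f$.

On $\mathcal G$ we have $r=Q_S\Delta f+Q_S\varepsilon^{(3)}$, where $S=\operatorname{supp}f$. Given $f$, the noise $\varepsilon^{(3)}=z^{(3)}-B^*f$ is centered, is independent of the other batches, and has covariance at most $4\sigma^2$ times the identity.

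On $\mathcal G^c$, part (c) and the identity $H^2=A^2s\sigma^2R$ give
$$\mathbb E[h^2\|r\|^21_{\mathcal G^c}]\le Ce^{-cR}(m\sigma^2+H^2)\le Cm\sigma^2/s.\tag{D.2}$$

**Proof of Theorem 3.4.** Balance gives $\mathbb E[Q_S\Delta f\mathbf 1_S^\top]=(I/s)\mathcal J_B\Delta$. By Proposition 3.3 and $\|f\|\le I$,
$$\|\mathbb E\xi-2\Delta\|_F\le Cns^{3/2}\big(e^{-L}+e^{-cR}\big)\|\Delta\|_F\le\|\Delta\|_F .$$
This gives the first hypothesis of Lemma D.1.

The covariance operator of $Q_S\varepsilon^{(3)}\mathbf 1_S^\top$, averaged over $f$, is at most $4\sigma^2\mathcal J_B$. Also $\mathbb E[h^21_{\mathcal G}\mid f]\le4$. Lemma D.2 and (D.2) now give
$$\mathbb E\|\xi\|_F^2\le\frac{Cs^2}{I^2}\Big(\sigma^2\operatorname{tr}\mathcal J_B^{-1}+n^2\,\mathbb E\|\Delta f\|^2+\frac{n^2m\sigma^2}s\Big).$$
The symmetric matrix $\mathbb Eff^\top$ has nonnegative entries and row sums $I^2/n$, so its norm is $I^2/n$. Hence
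$$\mathbb E\|\xi\|_F^2\le\frac{Cmn^2}{sR}+Cns^2\|\Delta\|_F^2 ,$$
and Lemma D.1 gives (3.5). ∎

**Proof of Theorem 3.5.** On $\mathcal G$, the conditional mean of $\tilde f$ is $f+B_S^+\Delta f$, and $\|\Delta_SB_S^+\|\le4\eta$. Also $\|Q_S-Q_S^0\|\le C\eta$, because $B_S$ and $\Psi_S$ are well conditioned and differ by at most $\eta$. Therefore
$$\big\langle Q_S\Delta f,\ \Delta(f+B_S^+\Delta f)\big\rangle\ge\tfrac14\|Q_S^0\Delta f\|^2-C\eta^2\|\Delta f\|^2 .$$
For every pilot, $\mathbb E[\|\tilde f\|^2\mid f,z^{(1)}]\le CH^2$. Using the bounds on $\omega$, condition (3.6) and Proposition 3.3(d), we obtain
$$\big\langle\Delta,\mathbb E[hr\tilde f^\top]\big\rangle\ge\Big(\frac\lambda8-C\eta^2\|\mathbb Eff^\top\|-CH^2e^{-cR}\Big)\|\Delta\|_F^2\ge\frac\lambda{16}\|\Delta\|_F^2 .$$
Independence of the batches and (D.2) give
$$\mathbb E\|hr\tilde f^\top\|_F^2\le CH^2\big(m\sigma^2+H^2\|\Delta\|_F^2\big).$$
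Lemma D.1 completes the proof. ∎

**Proof of Corollary 3.6.** The error $\Delta=\Phi^*-\hat\Phi'$ is independent of measurement $k$. In the notation of Appendix C, in the original units, the optimality of the pilot gives
$$\|B(a-f)\|\le2\|P_{S\cup T}(\varepsilon+\Delta f)\| .$$
Hence
$$\|\hat f_k-f_k\|^2\le C\|\Delta f\|^2+C\min\Big\{H^2,\ \max_{|T|=s}\|P_{S\cup T}\varepsilon\|^2\Big\}.$$
Apply (C.1) on nets with at most $n^s5^{2s}$ points in total, and integrate the tail. The last minimum then has expectation at most $Cs\sigma^2\log n$.

If $f$ is strong, then $a-f=B_S^+(\varepsilon+\Delta f)$ on $\mathcal G$. This event contributes at most $C(s\sigma^2+\|\Delta f\|^2)$, and its complement contributes at most $4H^2e^{-cR}\le Cs\sigma^2$. The last assertion follows from (3.5), $\|\mathbb Eff^\top\|=I^2/n$ and $\eta^2\le1/s$. ∎

## Appendix E. Proof of Theorem 4.1

Let $b=\eta/\sqrt{mq}$. Give the entries of $\Phi_E$ independent priors with density $(2/b)\sin^2(\pi t/b)$ on $[0,b]$. Every resulting $B^*$ lies in $\mathcal M$, and each prior has Fisher information $4\pi^2/b^2$.

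The van Trees inequality [4] bounds the Bayes mean squared error of a coordinate below by the reciprocal of the sum of its prior information and its mean Fisher information. Apply it to each entry and use Jensen's inequality. The Bayes risk is at least
$$\frac{mn}{K\iota+4\pi^2mq/\eta^2},\tag{E.1}$$
where $mn\,\iota$ is any uniform bound on the trace of the Fisher information of one observation.

All Poisson rates are at least $u_0\ge\sigma^2/4$. If $f$ is revealed, the information for entry $(i,j)$ is at most $\mathbb Ef_j^2/u_0\le4sR/n$. This gives the bound with $\Gamma=1$.

Now suppose that only $y$ is observed. List the support in random order as $J_1,\dots,J_s$, and condition on $J_2,\dots,J_s$. There remain $n'=n-s+1$ equally likely values $j$ of $J_1$. For each of them, let $\nu_j$ be the rate vector, $p_j$ the mass function of $y$, and $\pi_j=p_j/\sum_lp_l$ the posterior probability. Let $\epsilon_j$ be the vector with entries $y_i/\nu_{ji}-1$.

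The score of $y$ is the conditional mean of the complete-data score. By symmetry among the $s$ positions, it equals $I\,\mathbb E[\epsilon_{J_1}\mathbf 1_{\{J_1\}}^\top\mid y]$. By Jensen's inequality, conditioning also on $J_2,\dots,J_s$ can only increase its second moment. The trace of the information is therefore at most
$$I^2\,\mathbb E\sum_j\pi_j^2\|\epsilon_j\|^2=I^2\,\mathbb E\big[\pi_{J_1}\|\epsilon_{J_1}\|^2\big].$$

The arithmetic–harmonic mean inequality gives $\pi_j\le n'^{-2}\sum_lp_j/p_l$. The function $p_j^2/p_l$ equals $e^\chi$ times the Poisson mass function with rates $\nu_{ji}^2/\nu_{li}$, where
$$\chi=\sum_i\frac{(\nu_{ji}-\nu_{li})^2}{\nu_{li}}\le\frac{9I^2}{s^2u_0}\le36R .$$
Under that Poisson law,
$$\mathbb E\|\epsilon_j\|^2=\sum_i\Big(\frac1{\nu_{li}}+\frac{(\nu_{ji}-\nu_{li})^2}{\nu_{li}^2}\Big)\le\frac{m+\chi}{u_0}\le\frac{me^\chi}{u_0}.$$
The trace is thus at most $I^2me^{72R}/(n'u_0)$. We may take $\iota=8s^2Re^{72R}/n^2$ in (E.1), which gives the second bound. ∎
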